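\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.}~}{\hfill\rule{2mm}{2mm}\medskip}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\De}{\Delta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\title{A Short Proof of the Uniform Value Theorem\\ for Recursive Games with Compact Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Sorin \cite{LS} combined the theorems of Everett \cite{Ev} and of Mertens and Neyman \cite{MN} to show that a zero-sum recursive game with finitely many states, compact metric action sets and separately continuous transitions has a uniform value, which both players can guarantee with stationary strategies. We give a one-page proof that uses neither theorem. The strategy is read off from a single explicit vector: the maximum of a slightly lowered discounted value and a slightly shrunk accumulation point of the discounted values.
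\end{abstract}

\noindent\textbf{OR/MS Subject Classification}. Primary: games-group decisions/stochastic

\section{Introduction}

A zero-sum stochastic game $\Gamma=\langle K,I,J,g,q\rangle$, in the sense of Shapley \cite{Sh}, is played in stages, starting from a state $k_1\in K$. At stage $t$ the two players, who know the current state $k_t$ and the past play, simultaneously select $i_t\in I$ and $j_t\in J$. Player 2 pays $g_t=g(k_t,i_t,j_t)$ to player 1, and $k_{t+1}$ is drawn from $q(\cdot\,|\,k_t,i_t,j_t)$. We take $K$ finite, $I$ and $J$ compact metric, and each $q(k'|k,\cdot,\cdot)$ separately continuous on $I\times J$. A pair $(\sigma,\tau)$ of behavior strategies defines an expectation $\EE^{k_1}_{\sigma,\tau}$ on plays. A strategy is \textit{stationary} if the mixed action it prescribes is a function of the current state alone.

The game is \textit{recursive} (Everett \cite{Ev}) if $K$ is partitioned into a set $K^*$ of absorbing states, each of which is never left, and a set $K^0$ on which the payoff is zero. As in \cite{LS}, the payoff at each absorbing state is taken to be constant (Remark 3 of Section 3 recalls why nothing is lost). After rescaling we thus have
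\[
g_t=g(k_t),\qquad\text{where } g\in[-1,1]^K \text{ and } g=0 \text{ on } K^0 .
\]
Write $\bar g_n=\frac1n\sum_{t=1}^n g_t$. We use the notion of uniform value of \cite{LS}, which covers both the long finite games and the limiting average.

\begin{definition}\label{def}
Player 1 guarantees $v\in\RR^K$ if for all $\eps>0$ and $k_1\in K$ there are a strategy $\sigma^*$ and an integer $N$ such that, against every $\tau$,
\begin{align*}
(A)&\qquad \EE^{k_1}_{\sigma^*,\tau}[\bar g_n]\ge v(k_1)-\eps\quad\text{for all } n\ge N,\\
(B)&\qquad \EE^{k_1}_{\sigma^*,\tau}\big[\liminf_{n\to\infty}\bar g_n\big]\ge v(k_1)-\eps .
\end{align*}
Player 2 guarantees $v$ if he guarantees $-v$ as the maximizer of the payoff $-g$. A vector guaranteed by both players is the uniform value of $\Gamma$.
\end{definition}

Everett \cite{Ev} obtained $(B)$ for both players, in stationary strategies. The hard part of his proof, an induction on the number of states, shows that the closures of two sets of vectors $\xi^+$ and $\xi^-$ meet (the sets are recalled in Section 3). Li and Sorin \cite{LS} start from this fact and reach the uniform value by applying the theorem of Mertens and Neyman \cite{MN} to the elements of $\xi^+$ and $\xi^-$. They then inspect the Mertens--Neyman strategy to see that it can be chosen stationary.

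A second line of work combines two ways of playing: one that makes progress where the value is positive, and one that merely preserves the value elsewhere. For finite action sets, Thuijsman and Vrieze \cite{TV} proved $(B)$, by an asymptotic algebraic argument, for the strategy that follows a discounted optimal strategy at states of positive value and a limit of such strategies at the others. On infinite state spaces, Rosenberg and Vieille \cite{RV}, Solan and Vieille \cite{SoV} and Li and Venel \cite{LV} alternate between two strategies along a sequence of stopping times. This requires memory, and the errors made at the successive switches have to be controlled.

This note proves the theorem of Li and Sorin directly. We borrow the idea of the two ways of playing, but we combine two \textit{vectors} rather than two strategies, by taking their maximum. The switches then cost nothing, and neither an induction on the states nor any regularity of the discounted values in the discount factor is needed. The maximum is close to a convex function of the value. A related device appears in Miltersen \cite[Lemma 9]{Mi}, who builds strategies for finite games from a given value vector, using a strictly convex function together with an ordering of the states. To our knowledge, formula (\ref{u}) below is new. The passage from that vector to a strategy is a classical submartingale argument, going back in substance to Everett.

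The only result from game theory that the proof uses is the following minmax theorem. Here $\De(\cdot)$ denotes the set of Borel probabilities.

\begin{theorem}[Minmax theorem]\label{minmax}
Let $I$ and $J$ be compact metric and let $\varphi:I\times J\to\RR$ be bounded and separately continuous. Then $\varphi$ is Borel, and
\[
\val\varphi:=\max_{x\in\De(I)}\min_{y\in\De(J)}\int\varphi\,d(x\otimes y)=\min_{y\in\De(J)}\max_{x\in\De(I)}\int\varphi\,d(x\otimes y).
\]
\end{theorem}

\noindent\textit{Remark}.\ For the measurability, see I.1.Ex.7a in Mertens, Sorin and Zamir \cite{MSZ}. The equality is then a case of Sion's theorem \cite{Si}, because the integral is affine and weak$^*$ continuous in each of $x$ and $y$.

\section{Main result and the proof}

Inequalities and maxima of vectors are taken coordinatewise, real numbers are identified with constant vectors, and $\|\cdot\|$ is the supremum norm. For $f\in\RR^K$ let
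\[
Tf(k)=\val\Big[(i,j)\mapsto\sum_{k'\in K}q(k'|k,i,j)f(k')\Big]
\]
be the value of the one-shot game at $k$ that pays $f$ at the next state. This is $\Phi(0,f)(k)$ in the notation of \cite{LS}. From the definition,
\begin{equation}\label{T}
f\le f'\ \Rightarrow\ Tf\le Tf',\qquad T(af+b)=aTf+b\quad(a\ge0,\ b\in\RR),\qquad Tf=f\text{ on }K^*.
\end{equation}
The first two properties imply that $T$ is nonexpansive and maps $[-1,1]^K$ into itself. Hence, for $\lambda\in(0,1)$, the contraction principle gives a unique $v_\lambda\in[-1,1]^K$ with
\begin{equation}\label{vl}
v_\lambda=\lambda g+(1-\lambda)Tv_\lambda .
\end{equation}
This is Shapley's discounted value, but only the equation will be used. Let $v\in[-1,1]^K$ be \textit{any} accumulation point of $v_\lambda$ as $\lambda\to0$. Equation (\ref{vl}) gives $v_\lambda=g$ on $K^*$ and, in the limit,
\begin{equation}\label{v}
Tv=v,\qquad v=g\text{ on }K^*.
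\end{equation}

\begin{theorem}\label{main}
Every recursive game with finitely many states, compact metric action sets and separately continuous transitions has a uniform value, equal to $v$. Each player guarantees it with stationary strategies that do not depend on the initial state.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$, choose $\lambda\in(0,1)$ with $\|v_\lambda-v\|\le\eps^2$, and set
\begin{equation}\label{u}
\boxed{\ u=\max\big\{(1-\eps)v,\ v_\lambda-\eps^2\big\}.\ }
\end{equation}
Since $v_\lambda-\eps^2\le v$, each $u(k)$ lies between $(1-\eps)v(k)$ and $v(k)$. Thus $\|u\|\le1$ and $\|u-v\|\le\eps$.

\medskip
\noindent\underline{Step 1}. We claim that
\begin{equation}\label{key}
Tu-u\ge0\qquad\text{and}\qquad Tu-u\ge\lambda\,(u-g-2\eps).
\end{equation}
There are three kinds of states $k$.
\begin{itemize}
\item $k\in K^*$. Then $Tu(k)=u(k)$, and $u(k)\le v(k)+\eps=g(k)+\eps$.

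\item $k\in K^0$ and $u(k)=(1-\eps)v(k)$. From $u\ge(1-\eps)v$, (\ref{T}) and (\ref{v}) we get
\[
Tu(k)\ge(1-\eps)Tv(k)=u(k).
\]
Also $(1-\eps)v(k)\ge v_\lambda(k)-\eps^2\ge v(k)-2\eps^2$, so $v(k)\le2\eps$. Hence $u(k)\le2\eps$, and the second inequality follows from the first.

\item $k\in K^0$ and $u(k)=v_\lambda(k)-\eps^2>(1-\eps)v(k)$. Then $v(k)>(1-\eps)v(k)$, so $v(k)>0$, and therefore $v_\lambda(k)>u(k)>0$. From $u\ge v_\lambda-\eps^2$, (\ref{T}) and (\ref{vl}) with $g(k)=0$ we get
\[
Tu(k)-u(k)\ \ge\ Tv_\lambda(k)-v_\lambda(k)\ =\ \frac{\lambda}{1-\lambda}\,v_\lambda(k)\ \ge\ \lambda u(k)\ >\ 0 .
\]
\end{itemize}

\noindent\underline{Step 2}. Let $\sigma^*$ be a stationary strategy that plays at each state $k$ an optimal mixed action of the game defining $Tu(k)$. Fix $k_1$ and $\tau$, and write $\EE=\EE^{k_1}_{\sigma^*,\tau}$ and $a_t=\EE[u(k_t)]\in[-1,1]$. Conditioning on the history up to $k_t$ gives $a_{t+1}\ge\EE[Tu(k_t)]$. By the first inequality of (\ref{key}), the sequence $(a_t)$ is nondecreasing, so $a_t\ge u(k_1)\ge v(k_1)-\eps$. By the second,
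\[
\EE[g_t]\ \ge\ a_t-2\eps-\frac{a_{t+1}-a_t}{\lambda}\ \ge\ v(k_1)-3\eps-\frac{a_{t+1}-a_t}{\lambda}.
\]
Averaging over $t=1,\dots,n$, we obtain
\begin{equation}\label{bound}
\EE[\bar g_n]\ \ge\ v(k_1)-3\eps-\frac{2}{\lambda n}\qquad\text{for all } n\ge1 .
\end{equation}
This is $(A)$, with error $4\eps$, for $n\ge 2/(\lambda\eps)$. Whether or not the play is absorbed, the sequence $(g_t)$ is eventually constant, so $\bar g_n$ converges almost surely. Bounded convergence in (\ref{bound}) now yields $\EE[\lim_n\bar g_n]\ge v(k_1)-3\eps$, which is $(B)$. As $\eps$ is arbitrary, player 1 guarantees $v$.

\medskip
Finally, exchange the players and replace $g$ by $-g$. By Theorem \ref{minmax}, the operator of this new recursive game is $f\mapsto-T(-f)$. The solutions of its equation (\ref{vl}) are the vectors $-v_\lambda$, which accumulate at $-v$. Steps 1 and 2, applied to this game, show that player 2 guarantees $v$ in $\Gamma$ with stationary strategies.
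\end{proof}

\section{Concluding remarks}

1. Each term of (\ref{u}) repairs a defect of the other. Optimal play for $Tv$ preserves $v$, but may stay forever in states of $K^0$ where $v>0$, and earn nothing. Optimal play for $Tv_\lambda$ makes strict progress at the states of $K^0$ where $v_\lambda>0$, but may lose ground where $v_\lambda<0$. The factor $1-\eps$ makes the maximum select each vector only where it is safe to use.

Step 1 shows in fact that (\ref{bound}) holds if player 1 uses, at each state $k$, a mixed action that is optimal for $Tv(k)$ in the second case and for $Tv_\lambda(k)$ in the third. Once $\eps$ is so small that no coordinate of $v$ lies in $(0,2\eps]$, these two cases are exactly $v(k)\le0$ and $v(k)>0$. One recovers in this way the rule of Thuijsman and Vrieze \cite{TV}, now for compact action sets and with the uniform guarantee $(A)$.

\medskip
2. The uniform value is unique and $v$ was an arbitrary accumulation point. Hence $v_\lambda\to v$, a convergence established by other means in Sorin \cite{So} and Sorin and Vigeral \cite{SV}.

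Everett's characterization of $v$ also follows. Among the vectors $w$ that equal $g$ on $K^*$, let $\xi^+$ consist of those with $Tw\ge w$, the inequality being strict at every $k\in K^0$ where $w(k)>0$. Define $\xi^-$ by reversing all the inequalities. Let $w$ equal $u-2\eps$ on $K^0$ and $g$ on $K^*$. Then $w\ge u-2\eps$, so (\ref{key}) gives $Tw-w\ge\max\{0,\lambda w\}$ on $K^0$. Thus $w\in\xi^+$ and $\|w-v\|\le3\eps$, whence $v\in\overline{\xi^+}$. Conversely, since $K$ is finite, any $w\in\xi^+$ satisfies $Tw-w\ge\max\{0,\mu(w-g)\}$ for some $\mu>0$. By the argument of Step 2, player 1 guarantees $w$, so $w\le v$. Together with the symmetric statements for $\xi^-$, this gives $\overline{\xi^+}\cap\overline{\xi^-}=\{v\}$.

\medskip
3. Suppose that the payoff at an absorbing state $k$ is a bounded, separately continuous function of the actions. Apply the proof with $g(k)$ equal to the value of this one-shot game, and let $\sigma^*$ play an optimal mixed action of that game at $k$. This is allowed, since every mixed action is optimal for $Tu(k)$. Given the history up to $k_t$, the actual payoff at stage $t$ has conditional expectation at least $g(k_t)$. So $(A)$ still holds, and $(B)$ follows from the strong law of large numbers for bounded martingale differences.

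\medskip
4. In Section 2, the finiteness of $K$ is essential only for the existence of the accumulation point $v$. Let $K$ be countable, the action sets finite and $g$ bounded, and assume that $v_\lambda$ has an accumulation point for the supremum norm as $\lambda\to0$. The proof then applies word for word and gives a uniform value in stationary strategies. In the model of Li and Venel \cite{LV}, this assumption holds whenever the $n$-stage values form a totally bounded family, because their Theorem 3.1 then implies that $v_\lambda$ converges uniformly. Their $\eps$-optimal strategies, which depend on the history of states, can therefore be replaced by stationary ones. Some assumption is needed when $K$ is infinite, as the example in \cite[Section 3.2]{LV} shows.

\end{document}
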